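\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\NL}{\mathcal N_L}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Lipschitz thresholds for iterative approximations of periodic trajectories of nonlinear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\tau$-periodic problem for $\dot x=Ax+g(x)+u(t)$ is considered in $\R^n$, where $e^{\tau A}-I$ is nonsingular, $g\in C^1$ has Euclidean Lipschitz constant at most $L$, and $u$ is bounded and measurable. We study how large $L$ may be if the iterative schemes of Zuyev and Benner are to work for all such $g$ and $u$. Let $r$ be the least singular value of the matrices $(2\pi ik/\tau)I-A$, $k\in\mathbb Z$. Standard $L^2$ estimates show that $L<r$ is sufficient for the simple iteration and $L<r/3$ for Newton's method. Converse results are proved for every $A$ and $\tau$. If $L\ge\pi r/(2\sqrt2)$, then for some $g$ no power of the simple iteration operator is a contraction. If $L>\sqrt2\,r$, the iteration can diverge, and $L>r$ is enough for this when $n\le2$ or $A$ is normal. If $L>r/\sqrt3$, both the modified and the classical Newton's method can fail to converge from the zero initial guess. The constants $\pi/(2\sqrt2)$ and $1/3$ are the best possible, and so is $1/\sqrt3$ for the modified method.
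\end{abstract}

\noindent\textbf{Novelty statement} (periodic conditions, worst case over $g$ and $u$):
\begin{itemize}
\item The contraction threshold of the simple iteration, for each nonresonant $A$ and $\tau$, up to the optimal factor $\pi/(2\sqrt2)\approx1.11$
\item The exact convergence threshold of this iteration for planar systems and for normal $A$
\item Optimal two-sided bounds on the threshold of the modified Newton's method started at zero
\item For each nonresonant $A$ and $\tau$, a range of $L$ in which the simple iteration always converges while each Newton-type scheme can fail
\end{itemize}

\section{Introduction}

The optimization of periodically operated processes requires computing the periodic response of a nonlinear system to a given, often discontinuous, input. Motivated by chemical reactors, Zuyev and Benner~\cite{ZB} proposed a simple iteration and two Newton-type schemes for the problem
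\begin{equation}\label{bvp}
\dot x(t)=Ax(t)+g(x(t))+u(t),\quad t\in[0,\tau],\qquad x(\tau)=x(0),
\end{equation}
with a real $n\times n$ matrix $A$ and $u\in L^\infty([0,\tau];\R^n)$. Solutions are understood in the Carath\'eodory sense. Throughout this paper we impose their nonresonance assumption
\begin{equation}\tag{A1}
\det(e^{-\tau A}-I)\ne0 .
\end{equation}
Their convergence theorems need a small bound $L$ on $\|g'\|$. For $A=-I$ and $\tau=10$, for instance, the contraction condition of \cite[Thm.~2.1]{ZB} restricts $L$ to about $2\cdot10^{-9}$. This raises the question of how far such conditions can be relaxed.

Sufficient conditions are plentiful. Contraction estimates in $L^2$ go back to Dolph~\cite{Dolph} and Mawhin~\cite{Mawhin}; see also~\cite{Fonda}. For linear periodic problems, Vandewalle and Piessens~\cite{VP} analyzed the convergence of such iterations through Fourier symbols. Fixed point and Newton-type solvers for nonlinear periodic problems are studied in~\cite{JBH,KS,ES}, and the sequel~\cite{ZB2} to~\cite{ZB} uses Lie brackets and incremental stability. The $L^2$ approach leads to the quantity
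\begin{equation}\label{r}
r=\Bigl(\max_{k\in\mathbb Z}\|G_k\|\Bigr)^{-1},\qquad G_k=(i\omega_kI-A)^{-1},\qquad \omega_k=\frac{2\pi k}{\tau}.
\end{equation}

A scalar example shows that the condition $L<r$ cannot be relaxed for all $A$ at once. It is much less clear whether it is close to necessary for a \emph{given} $A$, because the maximum in~\eqref{r} is attained on a complex vector, whereas $g'$ is real and acts pointwise in time. In related problems this difference costs an unbounded factor. The real stability radius of a matrix can exceed the complex one by any factor~\cite{HP}. Likewise, the $L^2$ test for the nonsingularity of a circulant feedback loop with real time-varying gains is not necessary up to any constant, as shown by Rump~\cite{Rump} and Megretski~\cite{Meg}. We prove that the loss is bounded for the schemes of~\cite{ZB}, and we find the best constants in two cases. We are not aware of earlier converse results of this kind.

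Let $\NL$ be the set of all $g\in C^1(\R^n;\R^n)$ with $\|g'(\xi)\|\le L$ on $\R^n$. Under (A1), the periodic solution of $\dot x=Ax+h$ is
\[
\G h(t)=\int_0^\tau e^{sA}(I-e^{\tau A})^{-1}h(t-s)\,ds,
\]
where $h$ is extended periodically. The simple iteration of~\cite{ZB} is generated by the operator
\[
\F(x)=\G\bigl(g(x)+u\bigr)\quad\text{on }X=C([0,\tau];\R^n),
\]
and the Newton-type schemes are applied to $\F(x)-x=0$. We define four thresholds. Each is the supremum of those $L$ for which the indicated property holds for all $g\in\NL$ and all $u\in L^\infty$:
\begin{itemize}
\item $L_{\rm con}$: some power of $\F$ is a contraction of $X$;
\item $L_{\rm sim}$, $L_{\rm mod}$, $L_{\rm cl}$: the simple, modified Newton, or classical Newton iterates, respectively, started at $x^{(0)}=0$, are well defined and converge in $X$.
\end{itemize}
The zero initial guess is the one used in the algorithms of~\cite{ZB}. Our results state that, for all $A$ and $\tau$ satisfying (A1),
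\begin{equation}\label{main}
r\le L_{\rm con}\le\frac{\pi}{2\sqrt2}\,r,\qquad
L_{\rm con}\le L_{\rm sim}\le\sqrt2\,r,\qquad
L_{\rm mod},\,L_{\rm cl}\in\Bigl[\frac r3,\frac r{\sqrt3}\Bigr].
\end{equation}
The lower bounds follow from known arguments. The contribution of this paper consists of the upper bounds and the extremal examples.

Section~\ref{simple} treats the simple iteration (Theorem~\ref{thm1}), and Section~\ref{newton} treats Newton's method (Theorem~\ref{thm2}). In Section~\ref{examples}, the bounds for $L_{\rm con}$ and $L_{\rm mod}$ are shown to be optimal. Section~\ref{conc} lists the constants that remain undetermined. The longer constructions are placed in the Appendix.

\emph{Notations.} Vectors carry the Euclidean norm and matrices the induced norm. The norms $\|\cdot\|_p$ refer to the measure $dt/\tau$, and $\Lip$ is the Lipschitz constant with respect to $\|\cdot\|_\infty$. The Fourier coefficients of $x$ are $\hat x(k)$, so that $\widehat{\G h}(k)=G_k\hat h(k)$. By Parseval's identity and the boundedness of the kernel of $\G$, there is a constant $\kappa=\kappa(A,\tau)$ such that
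\begin{equation}\label{Gest}
\|\G\|_{L^2\to L^2}=1/r,\qquad \|\G h\|_\infty\le\kappa\|h\|_1\le\kappa\|h\|_2 .
\end{equation}
Matrix functions are identified with multiplication operators. We put $\Gamma=\pi/(2\sqrt2)$.

\section{Thresholds for the simple iteration}\label{simple}

Fix an index $m\ge0$ at which the maximum in~\eqref{r} is attained; for $n=1$ this is $m=0$. The matrix $H=rG_m$ has norm one, so there are unit vectors $v,w\in\C^n$ with $Hv=w$. Any such pair also satisfies $H^*w=v$. For $p\in\C^n$, we introduce the function
\begin{equation}\label{psi}
\psi_p(t)=\|\re(e^{it}p)\|,\qquad 2\psi_p(t)^2=\|p\|^2+\re(e^{2it}p^\top p).
\end{equation}
The following elementary fact is familiar from the theory of real perturbations (cf.~\cite{BRQ}):
\begin{equation}\label{realmap}
\psi_z\le\psi_p\quad\Longrightarrow\quad Bp=z\ \text{ for some real matrix $B$ with }\|B\|\le1 .
\end{equation}
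Indeed, the rule $\re(cp)\mapsto\re(cz)$, $c\in\C$, then defines a linear map of norm at most one on a subspace of $\R^n$, and we extend it by zero on the orthogonal complement.

The first lemma describes the eigenvalues that constant real Jacobians can produce.

\begin{lemma}\label{ellipse}
There exist $\theta\in\R$ and $s_1\ge s_2\ge0$ with $s_1^2+s_2^2=1$ such that the possibly degenerate ellipse
\[
E=\{e^{i\theta}(s_1\alpha+is_2\beta)\mid \alpha,\beta\in\R,\ \alpha^2+\beta^2\le1\}
\]
has the following property. There are real matrices $B_c$, $c\in E$, with $\|B_c\|\le1$, for which the matrices $HB_c$ have a common right eigenvector or a common left eigenvector, with eigenvalue $c$. If $n\le2$ or $A$ is normal, one can take $s_1=1$.
\end{lemma}

\begin{proof}
Let $p,q$ be unit vectors with $a=|p^\top p|\le b=|q^\top q|$, and put
\[
s_1^2=\frac{1+a}{1+b},\qquad s_2^2=\frac{b-a}{1+b},\qquad d=s_1^2-s_2^2\ge0 .
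\]
We claim that, for a suitable $\theta$ and every $c\in E$, some real matrix of norm at most one maps $p$ to $cq$. Unimodular factors in $p$ and $q$ only change $\theta$, so we may assume that $p^\top p=a$ and $q^\top q=b$, and take $\theta=0$. By scaling, it is enough to consider $c=s_1\cos\phi+is_2\sin\phi$. Then
\[
c^2-d=(s_2\cos\phi+is_1\sin\phi)^2,\qquad |c^2-d|=1-|c|^2\ge s_2^2 .
\]
Since $a=bd-(1-b)s_2^2$, we obtain
\[
|bc^2-a|\le b|c^2-d|+(1-b)s_2^2\le1-|c|^2 .
\]
By~\eqref{psi}, this means that $\psi_{cq}\le\psi_p$, and the claim follows from~\eqref{realmap}.

If $|w^\top w|\le|v^\top v|$, we take $(p,q)=(w,v)$. Then $B_cw=cv$ and $HB_cw=cw$. Otherwise, we take $(p,q)=(\bar v,\bar w)$ and denote the resulting matrix by $B_c^\top$. Then $w^*HB_c=v^*B_c=cw^*$.

For the last assertion it suffices to choose $v,w$ with $|v^\top v|=|w^\top w|$. If $A$ is normal, which includes the case $n=1$, we take for $v$ an eigenvector of $H$ with a unimodular eigenvalue. If $n=2$, then $A^\top=SAS$, where $S$ is the reflection in an eigenline of $A+A^\top$. Hence $HS$ is complex symmetric and has norm one. Takagi's factorization $HS=Q\Sigma Q^\top$, with $Q$ unitary and $\Sigma$ the diagonal matrix of singular values, gives a unit vector $w$ with $HS\bar w=w$. We take $v=S\bar w$.
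\end{proof}

Time-dependent Jacobians can do better than constant ones. This rests on a geometric fact: a rounder ellipse is a Minkowski combination of rotated copies of a more eccentric one.

\begin{lemma}\label{mink}
Let $p,q\in\C^n$ be unit vectors with $|p^\top p|\le|q^\top q|$. Then there is a nonnegative measure $\nu$ on $\R/2\pi\mathbb Z$, of total mass at most $\Gamma$, such that
\begin{equation}\label{conv}
\psi_p(t)=\int\psi_q(t+\phi)\,d\nu(\phi)\quad\text{for all }t .
\end{equation}
\end{lemma}

\begin{proof}
Unimodular factors only shift $\psi_p$ and $\psi_q$. We may therefore assume that $p^\top p=2\beta/(1+\beta^2)$ and $q^\top q=2\alpha/(1+\alpha^2)$ with $0\le\beta\le\alpha\le1$. The case $\alpha=\beta$ is trivial, so let $\beta<\alpha$. By~\eqref{psi}, $\psi_p(t)$ and $\psi_q(t)$ are positive multiples of $U(\beta e^{2it})$ and $U(\alpha e^{2it})$, where $U(z)=|1+z|$.

In the open unit disc we have $\Delta U=1/U$ and $2z\cdot\nabla U=U-(1-|z|^2)/U$. Thus $U$ solves the rotation-invariant equation
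\begin{equation}\label{pde}
(1-|z|^2)\Delta f+2z\cdot\nabla f-f=0 .
\end{equation}
So does every $f$ in the real linear span of the functions $z\mapsto U(e^{2it}z)$, $t\in\R$. At a negative interior minimum of $f$, the left-hand side of~\eqref{pde} would be positive. Hence $f\ge0$ on the circle $|z|=\alpha$ implies $f(\beta)\ge0$.

It follows that $f\mapsto f(\beta)$ is a well-defined positive functional on the restrictions of these functions to the circle $|z|=\alpha$. The restrictions include $U(z)+U(-z)\ge2$. By the M.~Riesz extension theorem, the functional extends positively to all continuous functions on this circle, so it is given by a nonnegative measure. Applying it to $U(e^{2it}z)$ yields~\eqref{conv}.

Averaging~\eqref{conv} over $t$ shows that the mass of $\nu$ is the ratio of the means of $\psi_p$ and $\psi_q$. The mean of $\psi_p$ is at most $1/\sqrt2$ by~\eqref{psi}. With $\sigma=(1+q^\top q)/2$, concavity gives
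\[
\psi_q(t)=\sqrt{\sigma\cos^2t+(1-\sigma)\sin^2t}\ge\sigma|\cos t|+(1-\sigma)|\sin t| ,
\]
so the mean of $\psi_q$ is at least $2/\pi$. The ratio is therefore at most $\Gamma$.
\end{proof}

Equation~\eqref{pde} is an instance of the classical fact that powers of the Poisson kernel are eigenfunctions of the hyperbolic Laplacian~\cite{Helgason}. The case $\alpha=1$ of~\eqref{conv} is the classical representation of an ellipse as a zonoid.

Next, we define
\[
\Lambda_N=\sup\|\G B_{N-1}\cdots\G B_1\G B_0\|_{X\to X},
\]
where the supremum is taken over all measurable real matrix functions with $\|B_k(t)\|\le1$. The limit of $\Lambda_N^{1/N}$ is a joint spectral radius in the sense of Rota and Strang~\cite{RS}.

\begin{lemma}\label{growth}
For every $N\ge1$, we have $\Lambda_N\ge(\Gamma r)^{-N}$.
\end{lemma}

\begin{proof}
Put $V_\vartheta(t)=\re(e^{i(\omega_mt+\vartheta)}v)$ and $W_\vartheta(t)=\re(e^{i(\omega_mt+\vartheta)}w)$. Then $r\G V_\vartheta=W_\vartheta$ and $r\G^*W_\vartheta=V_\vartheta$, where $\G^*$ is the $L^2$ adjoint.

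Suppose first that $|v^\top v|\le|w^\top w|$, and take $\nu$ from Lemma~\ref{mink} with $(p,q)=(v,w)$. Let
\[
B_{\vartheta,\phi}(t)=\frac{V_\vartheta(t)W_{\vartheta+\phi}(t)^\top}{\|V_\vartheta(t)\|\,\|W_{\vartheta+\phi}(t)\|},
\]
with the value $0$ where the denominator vanishes. By~\eqref{conv}, $\int B_{\vartheta,\phi}W_{\vartheta+\phi}\,d\nu(\phi)=V_\vartheta$. Consequently,
\begin{equation}\label{repro}
W_\vartheta=r\int\G B_{\vartheta,\phi}W_{\vartheta+\phi}\,d\nu(\phi).
\end{equation}
Let $a_N$ be the supremum of $\|\G B_{N-1}\cdots\G B_0W_\vartheta\|_2$ over all $\vartheta$ and all admissible $B_k$. Applying such a product to~\eqref{repro} gives $a_N\le\Gamma r\,a_{N+1}$. Hence $\Lambda_N\ge a_N\ge a_0(\Gamma r)^{-N}$, where $a_0>0$.

If $|v^\top v|>|w^\top w|$, we repeat the argument for $\G^*$, with $v$ and $w$ interchanged. Taking adjoints and using~\eqref{Gest}, we get
\[
a_0(\Gamma r)^{-N}\le\sup\|B_0^\top\G B_1^\top\cdots\G B_{N-1}^\top\G\|_{L^2\to L^2}\le\kappa\Lambda_{N-1}.
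\]
In both cases $\lim_N\Lambda_N^{1/N}\ge(\Gamma r)^{-1}$. Since $\Lambda_N$ is submultiplicative, this limit equals $\inf_N\Lambda_N^{1/N}$.
\end{proof}

The functions $B_k$ above are chosen independently of each other, whereas the Jacobians along an orbit of $\F$ come from a single autonomous map. The next lemma, proved in the Appendix, shows that nothing is lost by this restriction.

\begin{lemma}\label{realize}
Let $n\ge2$ and $L>0$. There is a $g\in\NL\cap C^\infty$ such that $\Lip(\F^N)=L^N\Lambda_N$ for all $N\ge1$ and all $u\in L^\infty$. No $g\in\NL$ gives a larger value.
\end{lemma}

\begin{theorem}\label{thm1}
Let \textup{(A1)} hold.
\begin{enumerate}
\item[(i)] If $L<r$, then $\Lip(\F^N)\le\kappa L(L/r)^{N-1}$ for all $g\in\NL$ and $u\in L^\infty$. Problem~\eqref{bvp} has a unique solution, and the simple iteration converges to it from every $x^{(0)}\in X$.
\item[(ii)] For every $L>0$ there is a $g\in\NL\cap C^\infty$ such that
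\[
\Lip(\F^N)\ge\Bigl(\frac{2\sqrt2\,L}{\pi r}\Bigr)^N\quad\text{for all }N\ge1\text{ and all }u\in L^\infty .
\]
\item[(iii)] If $L>\sqrt2\,r$, there are a linear $g\in\NL$ and a piecewise constant input with at most two values such that \eqref{bvp} has a unique solution, but $\|\F^k(0)\|_\infty$ grows exponentially. If $n\le2$ or $A$ is normal, the same holds for every $L>r$, so that $L_{\rm con}=L_{\rm sim}=r$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By~\eqref{Gest}, each of the first $N-1$ applications of $\F$ multiplies $L^2$ distances by at most $L/r$. The last one is Lipschitz from $L^2$ to $X$ with constant $\kappa L$. Some power of $\F$ is thus a contraction, and Banach's theorem applies.

(ii) For $n\ge2$, combine Lemmas~\ref{growth} and~\ref{realize}. For $n=1$, take $g(\xi)=L\xi$ and compare two constant functions; this gives $\Lip(\F^N)\ge(L/r)^N$.

(iii) In Lemma~\ref{ellipse} we have $s_1\ge1/\sqrt2$, and $s_1=1$ in the two special cases. Hence $L>r/s_1$. Take $c\in E$ with $|c|=s_1$, a number $\ell\in(r/s_1,L)$, and $g(\xi)=\ell B_c\xi$. By excluding countably many values of $\ell$, we make all the matrices $I-\ell G_kB_c$ nonsingular. Then $A+\ell B_c$ satisfies (A1), so \eqref{bvp} is uniquely solvable.

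The matrix $\ell G_mB_c$ has a left eigenvector $y^*$ with eigenvalue $\lambda=\ell c/r$, and $|\lambda|>1$. Choose $u_0\in\R^n$ with $y^*G_mu_0\ne0$, and let
\begin{equation}\label{square}
u(t)=u_0\sign\cos\omega_mt\qquad(\sign0:=1).
\end{equation}
Then $\hat u(m)$ is a positive multiple of $u_0$, so $\beta=y^*G_m\hat u(m)\ne0$. The numbers $\varphi_k=y^*\widehat{\F^k(0)}(m)$ satisfy $\varphi_0=0$ and $\varphi_{k+1}=\lambda\varphi_k+\beta$. Therefore $\varphi_k=\beta(\lambda^k-1)/(\lambda-1)$.
\end{proof}

\begin{remark}
Part (ii) also limits arguments based on a change of norm. Suppose that $\F$ is a contraction with factor $q<1$ in a metric $d$ on $X$ such that $c_1\|x-y\|_1\le d(x,y)\le c_2\|x-y\|_\infty$, with $c_1,c_2>0$. This covers all $L^p$ norms with bounded, boundedly invertible matrix weights. Then $\Lip(\F^N)\le\kappa L(c_2/c_1)q^{N-1}\to0$. For $L\ge\Gamma r$ and the map $g$ of part (ii), no such metric exists, even if it may depend on $g$ and $u$.
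\end{remark}

\section{Thresholds for Newton's method}\label{newton}

With $P(x)=\F(x)-x$, the schemes of \cite[Sec.~3]{ZB} read $x^{(k+1)}=x^{(k)}-[P'(z^{(k)})]^{-1}P(x^{(k)})$. Here $z^{(k)}=x^{(0)}$ for the modified method and $z^{(k)}=x^{(k)}$ for the classical one. Equivalently,
\begin{equation}\label{nstep}
x^{(k+1)}=\G\bigl(g(x^{(k)})+g'(z^{(k)})(x^{(k+1)}-x^{(k)})+u\bigr).
\end{equation}
If $L<r$, then $I-\G g'(z)$ is invertible on $L^2$. It is also invertible on $X$, because $\G$ maps $L^2$ into $X$. Both schemes are therefore well defined in this range.

A Newton step involves two slopes: the Jacobian $B$ used by the method and the secant slope $C$ of the nonlinearity. The following lemma selects an unstable pair.

\begin{lemma}\label{pair}
Let $r/\sqrt3<\ell<r$, or let $A$ be normal and $r/3<\ell<r$. Then there are real matrices $B,C$ of norm at most $\ell$ such that
\[
T=(I-G_mB)^{-1}G_m(C-B)
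\]
has an eigenvalue of modulus greater than one.
\end{lemma}

\begin{proof}
Put $s=\ell/r$ and suppose first that $s>1/\sqrt3$. For $\lambda,\mu\in sE$, take $B=\ell B_{\lambda/s}$ and $C=\ell B_{\mu/s}$ from Lemma~\ref{ellipse}. The common eigenvector shows that $(\mu-\lambda)/(1-\lambda)$ is an eigenvalue of $T$. We thus have to make the expression
\begin{equation}\label{diff}
|\mu-\lambda|^2-|1-\lambda|^2=|\mu|^2-1+2\re\bigl(\bar\lambda(1-\mu)\bigr)
\end{equation}
positive. Let $\sigma_j=ss_j$ be the semiaxes of $sE$. Since $E=-E$, we may assume that $\cos\theta\ge0$. For $\mu=-\sigma_1e^{i\theta}$,
\[
\max_{\lambda\in sE}\re\bigl(\bar\lambda(1-\mu)\bigr)
=\sqrt{\sigma_1^2(\cos\theta+\sigma_1)^2+\sigma_2^2\sin^2\theta}\ge\sqrt{\sigma_1^4+\sigma_2^2}.
\]
As $\sigma_1^2+\sigma_2^2=s^2$, we have
\[
4(\sigma_1^4+\sigma_2^2)-(1-\sigma_1^2)^2=3\bigl(\sigma_1^2-\tfrac13\bigr)^2+4\bigl(s^2-\tfrac13\bigr)>0 .
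\]
Hence \eqref{diff} is positive for the maximizing $\lambda$.

Now let $A$ be normal. Then $Hv=e^{i\phi}v$ for some $\phi\in\R$ and some unit eigenvector $v$ of $A$. If the corresponding eigenvalue of $A$ is real, then $m=0$ and $e^{i\phi}=\pm1$. Otherwise $\bar v\perp v$, that is, $v^\top v=0$. In either case \eqref{realmap} provides a real matrix $K$ with $\|K\|\le1$ and $Kv=e^{-i\phi}v$. For $B=-C=\ell K$, the matrix $T$ has the eigenvalue $-2s/(1-s)$, which is less than $-1$ when $1/3<s<1$.
\end{proof}

\begin{theorem}\label{thm2}
Let \textup{(A1)} hold.
\begin{enumerate}
\item[(i)] If $L<r/3$, then both schemes~\eqref{nstep} converge to the solution of~\eqref{bvp} for all $g\in\NL$, $u\in L^\infty$, and $x^{(0)}\in X$.
\end{enumerate}
Assume now that $r/\sqrt3<L<r$, or that $A$ is normal and $r/3<L<r$.
\begin{enumerate}
\item[(ii)] There are a $g\in\NL\cap C^\infty$ and an input of the form~\eqref{square} for which the modified Newton iterates started at zero grow exponentially.
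\item[(iii)] There are a compactly supported $g\in\NL\cap C^\infty$ and a smooth input for which the classical Newton iterates started at zero are bounded and do not converge.
\end{enumerate}
In particular, $L_{\rm mod}=L_{\rm cl}=r/3$ for normal $A$.
\end{theorem}

The proof is given in the Appendix. Part~(i) uses an estimate known for the generalized Newton method for absolute value equations~\cite{Mang,BFP}. In part~(iii), a nonlinearity is fitted to a prescribed harmonic cycle. This idea appears, in a different setting, in the counterexamples to the discrete-time Kalman conjecture in~\cite{SC}. Theorems~\ref{thm1} and~\ref{thm2} together prove~\eqref{main}.

\begin{remark}
Since $L<r$ in parts (ii) and (iii), these problems have unique solutions, and the simple iteration finds them from any initial guess. The inputs can be made arbitrarily small, because replacing $(g,u)$ by $(\rho g(\cdot/\rho),\rho u)$ multiplies all iterates by $\rho$. This scaling divides $g''$ by $\rho$, so there is no conflict with the Newton--Kantorovich result \cite[Thm.~3.4]{ZB}.
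\end{remark}

\section{Extremal examples}\label{examples}

The reactor model of~\cite{ZB} has $A=-I$. Here $r=1$, and for every period
\[
L_{\rm con}=L_{\rm sim}=1,\qquad L_{\rm mod}=L_{\rm cl}=1/3 .
\]
All the lower bounds in~\eqref{main} are thus attained. For comparison, condition (A4) of~\cite{ZB} with $M=\omega=1$ reads $L<(e^{2\tau}+e^\tau-1)^{-1}$. The thresholds refer to the whole class $\NL$, so a particular reaction term may behave better.

The upper bounds are approached by weakly damped, strongly nonnormal Hurwitz matrices.

\begin{theorem}\label{thm3}
Let $\tau=2\pi$ and $\varepsilon\to0+$.
\begin{enumerate}
\item[(i)] For
\[
A=\begin{pmatrix}-\varepsilon&-1&1/\varepsilon\\1&-\varepsilon&0\\0&0&-1\end{pmatrix},
\]
we have $L_{\rm con}/r\to\pi/(2\sqrt2)$. Moreover, for each $q<\sqrt2$ and all sufficiently small $\varepsilon$, the simple iteration converges for every linear $g\in\mathcal N_{qr}$ and every $u\in L^\infty$.
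\item[(ii)] For
\[
A=\begin{pmatrix}-\varepsilon&1/\varepsilon\\-\varepsilon&-\varepsilon\end{pmatrix},
\]
we have $L_{\rm mod}/r\to1/\sqrt3$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $x=\G h$, we have $\dot x_3+x_3=h_3$ and
\[
(x_1+ix_2)(t)=\int_0^{2\pi}\frac{e^{(i-\varepsilon)s}}{1-e^{-2\pi\varepsilon}}\,\Bigl(h_1+ih_2+\frac{x_3}{\varepsilon}\Bigr)(t-s)\,ds .
\]
After multiplication by $\varepsilon$, the kernel tends uniformly to $e^{is}/(2\pi)$. Hence $2\varepsilon^2\G\to\mathcal H$ in the norm of operators from $L^1$ to $X$, where $y=\mathcal Hh$ is given by
\[
y_1+iy_2=\frac{2\hat h_3(1)}{1+i}\,e^{it},\qquad y_3=0 .
\]
A real function satisfies $|\hat h_3(1)|\le\|h_3\|_2/\sqrt2$, with equality for $\cos t$, and $|\hat h_3(1)|\le\frac2\pi\|h_3\|_\infty$. Therefore $\|\mathcal H\|_{L^2\to L^2}=1$ and $\|\mathcal H\|_{X\to X}\le1/\Gamma$. It follows that $r/(2\varepsilon^2)\to1$ and $r\G\to\mathcal H$. Since $L_{\rm con}\ge1/\|\G\|_{X\to X}$, we get $\liminf L_{\rm con}/r\ge\Gamma$. The opposite bound is in~\eqref{main}.

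For a constant real matrix $B$ with $\|B\|\le q$, the operator $\mathcal HB$ acts only on the harmonics $k=\pm1$. Its spectral radius is $|B_{31}-iB_{32}|/\sqrt2\le q/\sqrt2<1$. The spectral radius is upper semicontinuous, and the set of such $B$ is compact. Hence, for small $\varepsilon$, all the operators $r\G B$ have spectral radius less than one.

(ii) Here
\[
G_k=\frac1{(ik+\varepsilon)^2+1}\begin{pmatrix}ik+\varepsilon&1/\varepsilon\\-\varepsilon&ik+\varepsilon\end{pmatrix},
\]
and $\|G_k\|=O(1/\varepsilon)$ uniformly in $k\ne\pm1$. Consequently, both $2\varepsilon^2\G$ and $r\G$ converge in the $L^2$ operator norm to $\mathcal Hh=(Sh_2,0)^\top$. The operator $S$ multiplies the harmonics $k=\pm1$ by $\mp i$ and annihilates the others.

Fix $0<q<1/\sqrt3$ and $g\in\mathcal N_{qr}$, and let $x^*$ be the solution of~\eqref{bvp}. A modified Newton step maps the error $e=x^{(k)}-x^*$ to $(I-r\G B)^{-1}r\G(C-B)e$, where
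\[
B=\frac{g'(0)}r,\qquad C(t)=\frac1r\int_0^1g'(x^*(t)+se(t))\,ds
\]
have norm at most $q$. Uniformly in such $B$ and $C$, this operator tends in norm to $(I-\mathcal HB)^{-1}\mathcal H(C-B)$. With $b=B_{21}$, the image $y$ of $e$ under the limit operator is
\[
y_1=(I-bS)^{-1}S\bigl((C_{21}-b)e_1+(C_{22}-B_{22})e_2\bigr),\qquad y_2=0 .
\]
The function $(q+|b|)/\sqrt{1+b^2}$ increases in $|b|\in[0,q]$, so
\[
\|y_1\|_2\le\frac{q+|b|}{\sqrt{1+b^2}}\|e_1\|_2+2q\|e_2\|_2\le\frac{2q}{\sqrt{1+q^2}}\bigl(\|e_1\|_2+2\|e_2\|_2\bigr).
\]
Here $2q/\sqrt{1+q^2}<1$. For small $\varepsilon$, independently of $g$ and $u$, the errors therefore decay geometrically in the norm $\|e_1\|_2+2\|e_2\|_2$. By~\eqref{Gest} and~\eqref{nstep}, they also decay in $X$. Thus $L_{\rm mod}\ge qr$, and \eqref{main} completes the proof.
\end{proof}

\section{Conclusions and open questions}\label{conc}

For the periodic problem in $\R^n$ with a global Euclidean Lipschitz bound, the single number $r$ determines the range of all three schemes of~\cite{ZB} up to small absolute factors. This holds in every dimension and for every $A$ and $\tau$ satisfying (A1). A contraction argument for the simple iteration can reach $L<r$, and it cannot exceed this bound by more than the factor $\pi/(2\sqrt2)$. Both Newton-type schemes have a strictly smaller range of guaranteed convergence than the simple iteration.

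Two constants are left open. The supremum of $L_{\rm sim}/r$ lies in $[\pi/(2\sqrt2),\sqrt2]$; we have shown that $\sqrt2$ is optimal only when $g$ is restricted to linear maps. We also do not know the supremum of $L_{\rm cl}/r$, which is at most $1/\sqrt3$. Finally, our converse results use the translation invariance of $\G$, and they do not cover the general affine boundary conditions of~\cite{ZB}.

\appendix
\section{Appendix}

We use logarithmic cutoffs. For each $\varepsilon>0$ there are an $\eta\in(0,1)$ and a smooth function $\chi:\R^n\to[0,1]$, supported in the open unit ball, such that
\begin{equation}\label{cut}
\chi(\xi)=1\ \text{ for }\|\xi\|\le\eta,\qquad \|\xi\|\,\|\nabla\chi(\xi)\|\le\varepsilon\ \text{ for all }\xi .
\end{equation}
A sufficiently slowly varying function of $\ln\|\xi\|$ has these properties.

\begin{proof}[Proof of Lemma~\ref{realize}]
The bound $\Lip(\F^N)\le L^N\Lambda_N$ follows from $\F(x)-\F(y)=\G C(x-y)$, where $C=\int_0^1g'(y+s(x-y))\,ds$.

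Write $\Pi(B_0,\dots,B_{N-1})=\G B_{N-1}\cdots\G B_0$. By~\eqref{Gest}, this operator on $X$ depends continuously on $B_k\in L^1$. If $x_k=\F^k(x_0)$, the chain rule gives
\begin{equation}\label{chain}
\Lip(\F^N)\ge\|\Pi(g'(x_0),\dots,g'(x_{N-1}))\| .
\end{equation}

\emph{Step 1: an orbit with plateaus.} Fix $N$ and $\Lambda<L^N\Lambda_N$, and let $u=0$. Since step functions are dense in $L^1$, we can find
\begin{itemize}
\item a number $\ell<L$ and a partition of $[0,\tau]$ into intervals $I_1,\dots,I_J$, $J\ge2$;
\item nondegenerate compact intervals $K_{kj}\subset\operatorname{int}I_j$, $0\le k<N$, with $K_{kj}\subset\operatorname{int}K_{k+1,j}$ for $k\le N-2$;
\item real matrices $B_{kj}$ of norm at most $\ell$,
\end{itemize}
such that the functions $B_k=\sum_jB_{kj}\mathbf 1_{K_{kj}}$ satisfy $\|\Pi(B_0,\dots,B_{N-1})\|>\Lambda$. Choose $\varepsilon>0$ so that $\ell(1+\varepsilon)+\varepsilon\le L$ and so that the inequality for $\Pi$ persists when each $B_k$ is changed by at most $\varepsilon$ in $L^\infty$.

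Let $\sigma_k:\R/\tau\mathbb Z\to\R/2\pi\mathbb Z$ be a smooth map of degree one that equals $2\pi j/J$ on $K_{kj}$ and has positive derivative elsewhere. Put $\gamma_k=(\cos\sigma_k,\sin\sigma_k,0,\dots,0)^\top$. For $k\le N-2$, the function $\dot\gamma_{k+1}-A\gamma_{k+1}$ is constant near each $K_{kj}$, and $\sigma_k$ is a diffeomorphism onto its image off these intervals. Hence
\[
\dot\gamma_{k+1}-A\gamma_{k+1}=f_k(\gamma_k)
\]
for a smooth function $f_k$ on the unit circle. We extend $f_k$ smoothly to $\R^n$, with support in $\{1/2<\|\xi\|<2\}$.

Starting from $R_{N-1}=1$, choose successively $R_k\ge4R_{k+1}$ so large that
\[
g_0(\xi)=\sum_{k=0}^{N-2}R_{k+1}f_k(\xi/R_k)
\]
satisfies $\|g_0'\|\le\varepsilon$. The summands have disjoint supports. Therefore the functions $x_k=R_k\gamma_k$ satisfy $x_{k+1}=\G g_0(x_k)$ for $k\le N-2$. The function $x_k$ takes a constant value $\xi_{kj}$ on $K_{kj}$. The points $\xi_{kj}$ are all distinct, and $x_k(t)$ differs from all of them when $t\notin\bigcup_jK_{kj}$.

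\emph{Step 2: prescribing the Jacobians.} For small $\delta>0$, put
\[
g_\delta(\xi)=g_0(\xi)+\sum_{k,j}\chi\Bigl(\frac{\xi-\xi_{kj}}\delta\Bigr)B_{kj}(\xi-\xi_{kj}).
\]
The added terms have disjoint supports, so $\|g_\delta'\|\le\varepsilon+\ell(1+\varepsilon)\le L$. The function $\delta^{-1}(g_\delta-g_0)(x_k(t))$ is bounded by $\ell$, and for each fixed $t$ it vanishes for all small $\delta$. Thus $\|(g_\delta-g_0)(x_k)\|_1=o(\delta)$.

Let $x_k^\delta$ be the orbit of $x_0$ for the nonlinearity $g_\delta$. Then
\[
\|x_{k+1}^\delta-x_{k+1}\|_\infty\le\kappa L\|x_k^\delta-x_k\|_\infty+o(\delta),
\]
so $\|x_k^\delta-x_k\|_\infty=o(\delta)$ for $k<N$. If $t\in K_{kj}$, the point $x_k^\delta(t)$ eventually lies within distance $\eta\delta$ of $\xi_{kj}$. If $t\notin\bigcup_jK_{kj}$, it eventually lies outside the supports of all added terms. Hence $g_\delta'(x_k^\delta)\to g_0'(x_k)+B_k$ pointwise and boundedly, and therefore in $L^1$.

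For small $\delta$, we have obtained a smooth map $g_*=g_\delta\in\NL$ and an orbit $x_0^*,\dots,x_{N-1}^*$ for which the right-hand side of~\eqref{chain} exceeds $\Lambda$. The support of $g_*$ and these curves lie in an open annulus $\Omega=\{a<\|\xi\|<b\}$ with $0<a<b<\infty$.

\emph{Step 3: one nonlinearity for all $N$ and $u$.} Fix such data for each pair $(N,\Lambda)$ with rational $\Lambda<L^N\Lambda_N$. Arrange the pairs in a sequence in which each occurs infinitely often, and let $g_{*,i}$ and $\Omega_i$ belong to the $i$-th term. Choose $\rho_i\to\infty$ so fast that the annuli $\rho_i\Omega_i$ are disjoint and their inner radii tend to infinity. Then
\[
g(\xi)=\sum_i\rho_i\,g_{*,i}(\xi/\rho_i)
\]
is smooth and belongs to $\NL$.

Now fix $u$ and a pair $(N,\Lambda)$, and let $i\to\infty$ through the occurrences of this pair. Define $y_0=x_0^*$ and $y_{k+1}=\G(g_*(y_k)+u/\rho_i)$. For $k<N$, we have $y_k\to x_k^*$ in $X$, so these curves eventually lie in $\Omega$. The functions $\rho_iy_k$ then form an orbit for $(g,u)$, and $g'(\rho_iy_k)=g_*'(y_k)\to g_*'(x_k^*)$ uniformly. By~\eqref{chain}, $\Lip(\F^N)>\Lambda$. Letting $\Lambda\uparrow L^N\Lambda_N$ completes the proof.
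\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
(i) Let $x^*$ be the solution given by Theorem~\ref{thm1}(i), and put $e_k=x^{(k)}-x^*$ and $q=L/r$. By~\eqref{nstep}, $e_{k+1}=\G h_k$ with $\|h_k\|_2\le L(2\|e_k\|_2+\|e_{k+1}\|_2)$. Thus
\[
\|e_{k+1}\|_2\le\frac{2q}{1-q}\|e_k\|_2 ,
\]
and the factor is less than one. Since $\|e_{k+1}\|_\infty\le\kappa\|h_k\|_2$, the convergence is uniform.

For (ii) and (iii), choose $\ell<L$ in the range of Lemma~\ref{pair}, take $B,C$ from that lemma, and take $\chi$ from~\eqref{cut} with $\ell(1+2\varepsilon)\le L$.

(ii) Put $g(\xi)=C\xi+\chi(\xi)(B-C)\xi$. Then $g'(0)=B$, and
\[
g'(\xi)=(1-\chi)C+\chi B+(B-C)\xi\,\nabla\chi^\top
\]
has norm at most $\ell(1+2\varepsilon)$. Also, $\|g(\xi)-C\xi\|\le2\ell$ for all $\xi$.

Let $y^*T=\zeta y^*$ with $y\ne0$ and $|\zeta|>1$. By~\eqref{nstep}, the numbers $\varphi_k=y^*\widehat{x^{(k)}}(m)$ satisfy
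\[
\varphi_0=0,\qquad\varphi_{k+1}=\zeta\varphi_k+\beta+\delta_k,\qquad\beta=y^*(I-G_mB)^{-1}G_m\hat u(m).
\]
Here $|\delta_k|\le\delta$, with $\delta$ independent of $k$ and $u$. Therefore
\[
\Bigl|\varphi_k+\frac\beta{\zeta-1}\Bigr|\ge|\zeta|^k\Bigl(\frac{|\beta|}{|\zeta-1|}-\frac\delta{|\zeta|-1}\Bigr).
\]
The row vector $y^*(I-G_mB)^{-1}G_m$ is nonzero, so a suitable $u_0\in\R^n$ in~\eqref{square} makes the last factor positive.

(iii) \emph{Step 1: a harmonic cycle.} Multiply $B$ and $C$ by a common factor in $(0,1)$ so that the spectral radius of $T$ becomes one. Then $\|B\|,\|C\|<\ell$, and there are $p\ne0$ and $|\zeta|=1$ such that
\begin{equation}\label{eig}
\zeta(i\omega_mI-A)p=Cp+(\zeta-1)Bp .
\end{equation}
We have $\zeta\ne1$, since $\|C\|<r$. The functions $y_k(t)=\re(\zeta^ke^{i\omega_mt}p)$ satisfy
\begin{equation}\label{cycle}
\dot y_{k+1}=Ay_{k+1}+Cy_k+B(y_{k+1}-y_k).
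\end{equation}
We arrange that $\zeta$ is a root of unity of some order $N\ge2$ and that $y_0(t),\dots,y_{N-1}(t)$ are distinct for every $t$.

If $\zeta=-1$, we replace $p$ by $ip$ if necessary, so that $y_0(0)\ne0$. Since $\dot y_0=(A+2B-C)y_0$, the function $y_0$ never vanishes, and $y_1=-y_0$.

If $\zeta$ is not real, then $n\ge2$, because $T$ is a real number when $n=1$. Replace $\zeta$ by a nearby nonreal root of unity, and $p$ by a nearby vector with linearly independent real and imaginary parts. The points $y_k(t)$, $0\le k<N$, are then distinct. The left-hand side of~\eqref{eig} minus its right-hand side is now a small vector $\varrho$. As $1$ and $\zeta-1$ form a real basis of $\C$, we can write
\[
\varrho p^*/\|p\|^2=C_1+(\zeta-1)B_1
\]
with small real matrices $B_1,C_1$. Adding them to $B$ and $C$ restores~\eqref{eig} and preserves $\|B\|,\|C\|<\ell$.

Finally, we scale $p$ so that the points $y_0(t),\dots,y_{N-1}(t)$ are at mutual distance at least $2$ for all $t$.

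\emph{Step 2: the nonlinearity and the input.} Put $h=\dot y_0-Ay_0$. Choose $R$ with $\eta R\ge1+\max_k\|y_k\|_\infty$ and $\ell\eta R\ge\|h\|_\infty$. For $s\in[0,\tau]$, define
\[
g_s(\xi)=\chi(\xi/R)\bigl(C\xi-h(s)\bigr)+\sum_{k=0}^{N-1}\chi(\xi-y_k(s))\,(B-C)(\xi-y_k(s)).
\]
The terms of the sum have disjoint supports in the ball $\|\xi\|\le\eta R$, where $\chi(\xi/R)=1$. Outside this ball, $\|C\xi-h(s)\|\le2\ell\|\xi\|$. As in part~(ii), it follows that $\|g_s'\|\le\ell(1+2\varepsilon)\le L$. The maps $g_s$ vanish for $\|\xi\|\ge R$ and are bounded uniformly in $s$.

Divide $[0,\tau]$ into $J$ equal intervals $I_j$ with midpoints $t_j$, and let $\xi_j=(3Rj,0,\dots,0)^\top$ for $j=1,\dots,J$. Take a smooth $\tau$-periodic curve $\gamma$ such that $\gamma(t)=\xi_j$ for $t\in I_j\setminus Z$, where the exceptional set $Z$ has measure at most $\tau/J$. Set
\[
g(\xi)=\sum_{j=1}^Jg_{t_j}(\xi-\xi_j),\qquad u=\dot\gamma-A\gamma+h .
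\]
Then $g\in\NL$ is smooth, compactly supported, and bounded independently of $J$. It vanishes near the origin, so $x^{(1)}=\G u=\gamma+y_0$.

\emph{Step 3: the iterates follow the cycle.} We claim that, for sufficiently large $J$,
\begin{equation}\label{shadow}
\|x^{(k+1)}-\gamma-y_k\|_\infty\le\eta/2\quad\text{for all }k\ge0 .
\end{equation}
This holds for $k=0$. Suppose that it holds for some $k$, and write $x=x^{(k+1)}=\gamma+y$ and $x^{(k+2)}=\gamma+y_{k+1}+d$. By~\eqref{nstep} and~\eqref{cycle}, $d=\G(g'(x)d+f)$, where
\[
f=g(x)+g'(x)(y_{k+1}-y)+h-Cy_k-B(y_{k+1}-y_k).
\]
The function $f$ is bounded independently of $J$ and $k$.

For large $J$ and $t\in I_j\setminus Z$, we have $\|y(t)-y_k(t_j)\|<\eta$. At such times $g'(x)=B$ and $g(x)=By+(C-B)y_k(t_j)-h(t_j)$, so
\[
f(t)=(C-B)\bigl(y_k(t_j)-y_k(t)\bigr)+h(t)-h(t_j)=O(1/J).
\]
Thus $\|f\|_2=O(J^{-1/2})$ uniformly in $k$. By~\eqref{Gest},
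\[
\|d\|_2\le\frac{\|f\|_2}{r-L},\qquad\|d\|_\infty\le\kappa\bigl(L\|d\|_2+\|f\|_2\bigr)=O(J^{-1/2}).
\]
For one sufficiently large $J$, independent of $k$, the last bound is at most $\eta/2$. This proves~\eqref{shadow} by induction. The iterates are therefore bounded, and $\|x^{(k+2)}-x^{(k+1)}\|_\infty\ge2-\eta>1$ for all $k\ge0$.
\end{proof}

\end{document}
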